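# A Short Proof of the Limit Point Theorems for Central Paths in Symmetric Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Ramírez and Sossa gave two theorems on the limit points of central paths of solvable, strictly feasible symmetric cone programs. The main one concerns the logarithm and modified logarithm barriers. It describes the solution sets by Peirce subalgebras and places the limit points in their relative interiors, assuming that the primal solution set is bounded. We derive it from one order inequality: every optimal solution is dominated by a multiple of every limit point. For linear objectives, we obtain the whole published statement. For smooth convex objectives, we show that the published statement can fail, and the same proof gives a corrected one. We also give a short proof of the other theorem, on barriers that are finite at the origin, under its original hypotheses.

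**Keywords** Symmetric cone programming · Central paths · Barrier functions · Relative interior · Euclidean Jordan algebra

**Mathematics Subject Classification** 90C25 · 90C51 · 17C27

## 1 Introduction

In a convex symmetric cone program, a smooth convex function is minimized over an affine section of the cone of squares of a Euclidean Jordan algebra (EJA). Adding a barrier with weight $\mu>0$ to the objective produces a central path $x(\mu)$. When there are many optimal solutions, one wants to know which of them the path approaches as $\mu\downarrow0$.

Ramírez and Sossa [1] give two answers. If the barrier is finite at the origin, the path converges to the minimizer of the barrier over the solution set, under suitable growth conditions [1, Theorem 5.1]. Their main result [1, Theorem 5.2] treats the logarithm and modified logarithm barriers when the primal solution set is bounded. It asserts that the primal and dual solution sets are the sections of the feasible sets by Peirce subalgebras attached to the limit points, and that the limit points lie in their relative interiors.

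Results of the second kind are classical for linear and complementarity problems (see Güler and Ye [2]). For semidefinite programming, they are due to Goldfarb and Scheinberg [3] and de Klerk et al. [4]; see Sremac et al. [5] for a related path. The usual proof first bounds $\langle x,x(\mu)^{-1}\rangle$ for an optimal $x$. Since $x(\mu)^{-1}$ may blow up, it then follows the eigenvalues and eigenvectors of $x(\mu)$ along a subsequence. Finally, it passes from the resulting information on ranges to relative interiors through the facial structure of the cone. The proof in [1] follows this plan with Jordan frames.

In this work, we keep the first step and remove the other two. Before taking any limit, we convert the bound $\langle x,x(\mu)^{-1}\rangle\le L$ into the order inequality $x\preceq Lx(\mu)$. This passes to a limit point $x^*$ because the cone is closed. It then says directly that the segment from $x$ to $x^*$ can be prolonged inside the cone. The closest precedent that we know for this conversion is in Nesterov and Tunçel [6, (1.17), (1.20) and Lemma 4], who compare points of the central path of a linear conic program by means of self-concordance. In a symmetric cone, it only expresses that a nonnegative eigenvalue is at most the trace when all the other eigenvalues are nonnegative too.

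The same starting inequality shows that the logarithmic paths are bounded and that their limit points are optimal. Thus, we also dispense with the recession calculus and the commutation principle used in [1], and with the strong duality theorem. No result of [1] is used in our proofs.

One correction is necessary. Theorem 5.2 of [1] is stated for every continuously differentiable convex objective, but three of its assertions are false in that generality (Example 5.1). Our Theorem 5.2 covers all these objectives. It adds a gradient equation to the description of each solution set, and a condition to the primal relative interior assertion. For linear objectives, these additions hold automatically.

Sect. 2 collects the facts on EJAs and barriers that we need. Sect. 3 constructs the central paths, and Sect. 4 establishes the basic inequality for the logarithmic barriers. Both theorems are proved in Sect. 5.

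## 2 Preliminaries

### 2.1 Euclidean Jordan Algebras

Let $\mathbb V$ be an EJA with rank $r$, unit $e$, inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and cone of squares $\mathcal K$. We write $x\preceq y$ when $y-x\in\mathcal K$. For an idempotent $c$, we set $\mathbb V(c,\ell):=\{x: c\circ x=\ell x\}$. We use the following textbook facts [7, Chaps. II and III].

- Every $x$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_i(x)c_i$. Here, $\{c_i\}$ is a Jordan frame, that is, a family of primitive idempotents with sum $e$ and pairwise products zero. A Jordan frame is orthonormal, and its members have trace one. The ordered eigenvalues are continuous in $x$. They are all nonnegative (positive) exactly when $x\in\mathcal K$ ($x\in\operatorname{int}\mathcal K$).
- We have $\langle x\circ y,z\rangle=\langle x,y\circ z\rangle$, and $\mathcal K$ is a closed, convex, self-dual cone.
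- If $w$ is invertible, then $Q_w:z\mapsto 2w\circ(w\circ z)-w^2\circ z$ is a self-adjoint linear bijection with $Q_w\mathcal K=\mathcal K$.
- On $\operatorname{int}\mathcal K$, the gradient of $\log\det x$ is $x^{-1}$.

In particular, $\|x\|\le\operatorname{tr}x\le\sqrt r\,\|x\|$ on $\mathcal K$. The next lemma is the conversion mentioned in the introduction.

**Lemma 2.1** *If $a\in\mathcal K$ and $u\in\operatorname{int}\mathcal K$, then $a\preceq\langle a,u^{-1}\rangle\,u$.*

*Proof* Let $T:=Q_{u^{-1/2}}$. Computing in a Jordan frame of $u$ gives $Tu=e$ and $Te=u^{-1}$. The eigenvalues of $Ta$ are nonnegative, with sum $\langle Ta,e\rangle=\langle a,u^{-1}\rangle$. Hence, $Ta\preceq\langle a,u^{-1}\rangle e$. Now apply $T^{-1}$. □

The following lemma is well known (cf. [8, Proposition 6]). We prove it for completeness.

**Lemma 2.2** *Let $x,s\in\mathcal K$ satisfy $\langle x,s\rangle=0$.*

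(a) *If $s$ is an idempotent, then $x\circ s=0$.*

(b) *In all cases, $x$ and $s$ have a common Jordan frame.*

*Proof* Part (a). The self-adjoint map $z\mapsto x\circ z$ is positive semidefinite, since $\langle x\circ z,z\rangle=\langle x,z^2\rangle\ge0$. This quadratic form vanishes at $s$, so $s$ is in the kernel.

Part (b). Take spectral decompositions $x=\sum\lambda_ic_i$ and $s=\sum\delta_jd_j$, omitting the zero terms. Then $\langle c_i,d_j\rangle=0$, and (a) gives $c_i\circ d_j=0$. Thus, $g:=e-\sum c_i-\sum d_j$ is an idempotent orthogonal to every $c_i$ and $d_j$. Its spectral decomposition is a possibly empty sum $g=\sum g_k$, and (a) again gives $g_k\circ c_i=g_k\circ d_j=0$. The $c_i$, $d_j$ and $g_k$ form the required frame. □

### 2.2 Barrier Functions for Symmetric Cones

As in [1], let $\mathcal C$ be the class of lower semicontinuous convex functions $v:\mathbb R\to\mathbb R\cup\{+\infty\}$ that are $C^2$ on $]0,\infty[$ and satisfy

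$$]0,\infty[\ \subseteq\operatorname{dom}v\subseteq[0,\infty[,\qquad \lim_{t\downarrow0}v'(t)=-\infty,\qquad v''>0\ \text{ on }]0,\infty[.$$

Two growth conditions are considered:

**(H.1)** The sublevel sets of $v$ are bounded.

**(H.2)** $v'(t)\to0$ as $t\to\infty$.

The *logarithm barrier* and the *modified logarithm barrier* are given by $v(t)=\alpha t-\log t$, with $\alpha=0$ and $\alpha=1$, respectively. The first satisfies (H.2), and the second satisfies (H.1).

For $v\in\mathcal C$, the function $\Psi_v(x):=\sum_i v(\lambda_i(x))$ is lower semicontinuous. Its convexity is known [9]. We need strict convexity up to the boundary, and we obtain it by the classical argument behind Peierls' inequality for matrices (see [10]).

**Lemma 2.3** *For $v\in\mathcal C$, the function $\Psi_v$ is strictly convex on its domain.*

*Proof* Let $z=\theta_1x_1+\theta_2x_2$, where $x_k\in\operatorname{dom}\Psi_v$, $\theta_k>0$ and $\theta_1+\theta_2=1$. Take spectral decompositions $z=\sum_i\zeta_ic_i$ and $x_k=\sum_j\lambda_{kj}d_{kj}$. The weights $w_{ikj}:=\theta_k\langle c_i,d_{kj}\rangle\ge0$ satisfy

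$$\sum_{k,j}w_{ikj}=1,\qquad \sum_iw_{ikj}=\theta_k,\qquad \zeta_i=\sum_{k,j}w_{ikj}\lambda_{kj}.$$

Jensen's inequality, summed over $i$, gives $\Psi_v(z)\le\sum_k\theta_k\Psi_v(x_k)$. Since $v$ is strictly convex on its domain, equality forces $\lambda_{kj}=\zeta_i$ whenever $w_{ikj}>0$. In that case,

$$\sum_k\theta_k\|z-x_k\|^2=\sum_{i,k,j}w_{ikj}(\zeta_i-\lambda_{kj})^2=0,$$

so $x_1=x_2$. □

## 3 Central Paths

Let $f:\mathbb V\to\mathbb R$ be convex and continuously differentiable, let $\mathcal A:\mathbb V\to\mathbb R^m$ be linear, and let $b\in\mathbb R^m$. The primal and dual problems are

$$\min\{f(x):\mathcal Ax=b,\ x\in\mathcal K\},\tag{P}$$

$$\max\{q(y,s):y\in\mathbb R^m,\ s\in\mathcal K\},\tag{D}$$

where $q(y,s):=b^Ty+\inf_{z\in\mathbb V}\{f(z)-\langle z,\mathcal A^*y+s\rangle\}$.

Their solution sets are denoted by $S_P$ and $S_D$. The feasible set of (P) is $F_P$, and its optimal value is $p^*$. The dual feasible set $F_D$ consists of the points of $\mathbb R^m\times\mathcal K$ where $q$ is finite. For linear $f$, finiteness is the usual constraint $\mathcal A^*y+s=\nabla f$. The standing assumptions of [1] are in force from now on:

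**(A.1)** $S_P\ne\emptyset$.

**(A.2)** $\mathcal A(\mathbb V)=\mathbb R^m$.

**(A.3)** There is a point $x^0\in F_P\cap\operatorname{int}\mathcal K$.

The function $q$ is upper semicontinuous, being an infimum of affine functions. Taking $z=x\in F_P$ in its definition gives

$$q(y,s)\le f(x)-\langle x,s\rangle,\quad\text{with equality if and only if }\ \mathcal A^*y+s=\nabla f(x).\tag{1}$$

This holds for all $(y,s)\in\mathbb R^m\times\mathbb V$. In particular, $q\le p^*$ on $\mathbb R^m\times\mathcal K$.

**Proposition 3.1** *Let $v\in\mathcal C$. Suppose that (H.1) holds, or that (H.2) holds and $S_P$ is bounded. Then, for each $\mu>0$, the restriction of $f+\mu\Psi_v$ to $F_P$ has compact sublevel sets and a unique minimizer $x(\mu)$.*

*Proof* On $F_P$, we have a bound $f(x)\ge\gamma\operatorname{tr}x-C$ with $\gamma=0$. If $S_P$ is bounded, we can take $\gamma>0$. Indeed, fix $\bar x\in S_P$ and an open ball containing $S_P$, with center $\bar x$ and radius $R$. By compactness, there is $\delta>0$ such that $f\ge p^*+\delta$ at all feasible points on the boundary of the ball. Convexity then gives $f(x)\ge p^*+\delta(\|x-\bar x\|/R-1)$ on $F_P$.

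Under (H.1), $v'$ is positive somewhere. Hence, under either hypothesis, there is $\tau>0$ with $\gamma+\mu v'(\tau)>0$. Since $v$ lies above its tangent at $\tau$,

$$f(x)+\mu\Psi_v(x)\ge(\gamma+\mu v'(\tau))\operatorname{tr}x-C',\qquad x\in F_P,$$

for a constant $C'$. The left-hand side is lower semicontinuous and finite at $x^0$. Thus, its sublevel sets in $F_P$ are compact, and a minimizer exists. It is unique by Lemma 2.3. □

The curve $\mu\mapsto x(\mu)$ is the *primal central path*. For $v(t)=\alpha t-\log t$, it lies in $\operatorname{dom}\Psi_v=\operatorname{int}\mathcal K$. The Lagrange multiplier rule and (A.2) then give a unique $y(\mu)$ such that

$$\mathcal A^*y(\mu)+s(\mu)=\nabla f(x(\mu)),\qquad s(\mu):=\mu x(\mu)^{-1}-\mu\alpha e.\tag{2}$$

The curve $\mu\mapsto(y(\mu),s(\mu))$ is the *dual central path*. Limit points always refer to $\mu\downarrow0$. A primal and a dual limit point may come from different sequences.

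## 4 Limiting Behavior of Central Paths

For the logarithmic barriers, everything follows from evaluating (1) on the dual path.

**Proposition 4.1** *Let $v(t)=\alpha t-\log t$ with $\alpha\in\{0,1\}$. If $\alpha=0$, suppose that $S_P$ is bounded. Set $L(x):=r+\alpha\operatorname{tr}x$. Then, for all $x\in F_P$ and $\mu>0$,*

$$\big[f(x(\mu))-p^*\big]+\mu\alpha\operatorname{tr}x(\mu)+\mu\langle x,x(\mu)^{-1}\rangle\ \le\ f(x)-p^*+\mu L(x).\tag{3}$$

*Both central paths are bounded for $\mu\le1$, their limit points are optimal, and (D) has optimal value $p^*$.*

*Proof* Apply (1) to $(y(\mu),s(\mu))$, first at $x(\mu)$, where equality holds by (2), and then at $x$:

$$f(x(\mu))-\mu r+\mu\alpha\operatorname{tr}x(\mu)=q(y(\mu),s(\mu))\le f(x)-\mu\langle x,x(\mu)^{-1}\rangle+\mu\alpha\operatorname{tr}x.\tag{4}$$

This is (3). Note that the three terms on the left of (3) are nonnegative.

Taking $x\in S_P$ gives $f(x(\mu))\to p^*$, so the primal limit points are optimal. Let $(y^*,s^*)$ be a dual limit point. By (2), $s^*$ is a limit point of $\mu x(\mu)^{-1}$, so $s^*\in\mathcal K$. By (4), $q(y(\mu),s(\mu))\ge p^*-\mu r$, so $q(y^*,s^*)\ge p^*$ by upper semicontinuity. Hence, $(y^*,s^*)$ solves (D), with value $p^*$.

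Finally, let $\mu\le1$. For $x\in S_P$, inequality (3) bounds $\operatorname{tr}x(\mu)$ if $\alpha=1$. If $\alpha=0$, it bounds $f(x(\mu))$, and hence $\operatorname{tr}x(\mu)$ by the growth estimate in the proof of Proposition 3.1. For $x=x^0$, it bounds $\langle x^0,\mu x(\mu)^{-1}\rangle$. Since $x^0\succeq\epsilon e$ for some $\epsilon>0$, this bounds $s(\mu)$. Then $y(\mu)$ is bounded by (2) and (A.2). □

Since the optimal values agree, (1) yields the usual optimality conditions. For $x\in F_P$ and $(y,s)\in\mathbb R^m\times\mathcal K$,

$$x\in S_P\ \text{ and }\ (y,s)\in S_D\quad\Longleftrightarrow\quad\langle x,s\rangle=0\ \text{ and }\ \mathcal A^*y+s=\nabla f(x).\tag{5}$$

## 5 Characterization of Limit Points of Central Paths

We begin with [1, Theorem 5.1]. The argument is the standard one for selecting a minimizer by regularization [11, 12]. It treats both hypotheses together, and it does not require the path to lie in $\operatorname{int}\mathcal K$.

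**Theorem 5.1** *Let $v\in\mathcal C$ be finite at $0$. Suppose that (H.1) holds, or that (H.2) holds and $S_P$ is bounded. Then $\Psi_v$ has a unique minimizer over $S_P$, and $x(\mu)$ converges to it as $\mu\downarrow0$.*

*Proof* Let $x\in S_P$, so that $\Psi_v(x)$ is finite. The definition of $x(\mu)$ gives

$$0\le f(x(\mu))-p^*\le\mu\big[\Psi_v(x)-\Psi_v(x(\mu))\big].\tag{6}$$

The bracket is nonnegative, so $(f+\Psi_v)(x(\mu))\le p^*+\Psi_v(x)$ for $\mu\le1$. By Proposition 3.1, this part of the path lies in a compact set, on which $\Psi_v$ is bounded below. Hence, (6) gives $f(x(\mu))\to p^*$.

Every limit point $\bar x$ therefore belongs to $S_P$. By (6) and lower semicontinuity, $\Psi_v(\bar x)\le\Psi_v(x)$ for all $x\in S_P$. By Lemma 2.3, only one point of $S_P$ has this property, so the path converges to it. □

We now turn to the main theorem.

**Theorem 5.2** *Let $v(t)=\alpha t-\log t$ with $\alpha\in\{0,1\}$. If $\alpha=0$, suppose that $S_P$ is bounded. Let $x^*$ be any primal limit point and $(y^*,s^*)$ any dual limit point. Then $x^*=\sum_i\lambda_i^*c_i^*$ and $s^*=\sum_i\delta_i^*c_i^*$ for a common Jordan frame $\{c_i^*\}$. With*

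$$c_B^*:=\sum_{i:\,\lambda_i^*>0}c_i^*,\qquad c_N^*:=\sum_{i:\,\delta_i^*=0}c_i^*,$$

*the following statements hold.*

(a) *The solution sets are*

$$S_P=\{x\in\mathbb V(c_B^*,1)\cap F_P:\ \nabla f(x)=\nabla f(x^*)\},$$

$$S_D=\{(y,s)\in(\mathbb R^m\times\mathbb V(c_N^*,0))\cap F_D:\ \mathcal A^*y+s=\nabla f(x^*)\}.$$

(b) *We have $(y^*,s^*)\in\operatorname{ri}S_D$. If $f$ is constant on $F_P\cap\operatorname{aff}S_P$, then also $x^*\in\operatorname{ri}S_P$.*

(c) *In particular, if $f$ is linear, then $x^*\in\operatorname{ri}S_P$, $(y^*,s^*)\in\operatorname{ri}S_D$, and*

$$S_P=\mathbb V(c_B^*,1)\cap F_P,\qquad S_D=(\mathbb R^m\times\mathbb V(c_N^*,0))\cap F_D.$$

*Proof* Let $x\in S_P$, $(y,s)\in S_D$ and $L:=L(x)>0$. Applying (1) at $x(\mu)$ gives $\langle s,x(\mu)\rangle\le f(x(\mu))-p^*$. Hence, (3) implies

$$\langle x,x(\mu)^{-1}\rangle\le L,\qquad\langle s,\mu^{-1}x(\mu)\rangle\le L.$$

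By Lemma 2.1, $x\preceq Lx(\mu)$ and $s\preceq L\mu x(\mu)^{-1}=L(s(\mu)+\mu\alpha e)$ for every $\mu>0$. Since $\mathcal K$ is closed,

$$0\preceq x\preceq Lx^*,\qquad 0\preceq s\preceq Ls^*.\tag{7}$$

Part (a). By Proposition 4.1 and (5), we have $\langle x^*,s^*\rangle=0$ and

$$\nabla f(x)=\mathcal A^*y^*+s^*=\nabla f(x^*)=\mathcal A^*y+s.$$

Lemma 2.2(b) provides the common frame, and $\lambda_i^*\delta_i^*=0$ for all $i$. Thus,

$$c_B^*\circ x^*=c_N^*\circ x^*=x^*,\qquad c_B^*\circ s^*=c_N^*\circ s^*=0.$$

Pairing the inequalities (7) with $e-c_B^*$ and $c_N^*$, respectively, gives $\langle x,e-c_B^*\rangle=\langle s,c_N^*\rangle=0$. By Lemma 2.2(a), $x\in\mathbb V(c_B^*,1)$ and $s\in\mathbb V(c_N^*,0)$. This proves both inclusions "$\subseteq$".

Conversely, any $x'\in\mathbb V(c_B^*,1)$ and $s'\in\mathbb V(c_N^*,0)$ satisfy

$$\langle x',s^*\rangle=\langle x',c_B^*\circ s^*\rangle=0,\qquad\langle x^*,s'\rangle=\langle x^*,c_N^*\circ s'\rangle=0.$$

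Together with the gradient equations in (a), these identities give both inclusions "$\supseteq$" by (5).

Part (b). A point $z^*$ of a convex set $S$ is in $\operatorname{ri}S$ if and only if, for each $z\in S$, there is $\epsilon>0$ with $z^*+\epsilon(z^*-z)\in S$ [13, Theorem 6.4]. Set

$$(\hat x,\hat y,\hat s):=(x^*,y^*,s^*)+L^{-1}(x^*-x,\ y^*-y,\ s^*-s).$$

By (7), $\hat x$ and $\hat s$ belong to $\mathcal K$. The affine equations $\langle x^*,\hat s\rangle=0$ and $\mathcal A^*\hat y+\hat s=\nabla f(x^*)$ are inherited from $(y,s)$ and $(y^*,s^*)$. Hence, $(\hat y,\hat s)\in S_D$ by (5). Likewise, $\hat x\in F_P\cap\operatorname{aff}S_P$, so $\hat x\in S_P$ if $f$ is constant on this set.

Part (c). A linear $f$ is constant on $\operatorname{aff}S_P$. Its gradient is constant, and equals $\mathcal A^*y+s$ for every $(y,s)\in F_D$. Thus, the additional conditions in (a) and (b) hold automatically. □

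*Remark 5.1* The condition in (b) also holds when $f$ is real analytic, for instance quadratic. Indeed, the restriction of $f$ to $\operatorname{aff}S_P$ is then analytic and constant on the nonempty relatively open set $\operatorname{ri}S_P$. For conditions of this kind in convex programming, see McCormick and Witzgall [14]. Note also that, unlike [1], we do not assume $S_P$ to be bounded for the modified logarithm barrier.

In [1, Theorem 5.2], the conclusions of (c) are asserted for all continuously differentiable convex $f$ with $S_P$ bounded. The next example shows that none of the three conditions added in (a) and (b) can be deleted, for either barrier.

*Example 5.1* Let $\mathbb V=\mathbb R^2$ and $\mathcal K=\mathbb R^2_+$, with the single equality constraint $x_2=1$. Take

$$f(x)=\phi(x_1)+x_2^2,\qquad\phi(t):=\operatorname{dist}(t,[2,3])^2.$$

Assumptions (A.1)–(A.3) hold, and $S_P=[2,3]\times\{1\}$ is bounded. By (5), the only dual solution is $y=2$, $s=0$. Since $f$ grows quadratically, $F_D=\mathbb R\times\mathcal K$.

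By (2), the first coordinate $t$ of $x(\mu)$ satisfies $\phi'(t)=\mu(1/t-\alpha)$. Comparing signs shows that $t>3$ if $\alpha=0$, and $t<2$ if $\alpha=1$. Since limit points are optimal, $x^*=(3,1)$ in the first case and $x^*=(2,1)$ in the second. In both cases, $c_B^*=c_N^*=e$, and

$$x^*\notin\operatorname{ri}S_P,\qquad\mathbb V(c_B^*,1)\cap F_P=F_P\ne S_P,\qquad(\mathbb R\times\mathbb V(c_N^*,0))\cap F_D=\mathbb R\times\{0\}\ne S_D.$$

*Remark 5.2* The discrepancy comes from the last step of the proof in [1], where optimality is deduced from feasibility and $\langle x,s\rangle=0$. The other equation in (5) follows from feasibility when $f$ is linear, but not in general.

## 6 Conclusions

For the two logarithmic barriers, weak duality along the central path gives inequality (3), and a trace bound turns it into the order relations (7). These relations yield both the Peirce description of the solution sets and the relative interior property, without taking limits of spectral decompositions. This proves the main theorem of [1] as published for linear objectives, and in corrected form for all continuously differentiable convex objectives. The theorem on barriers finite at the origin follows from inequality (6), with its hypotheses unchanged.
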